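# DeepMDPs under a Gradient Penalty: Sharp Limits on Model and Representation Quality

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantees of a DeepMDP rest on a Lipschitz latent transition model. In practice the model is trained with a gradient penalty, which controls only a $p$-th moment of the gradient. We determine which guarantees survive this substitution. For $p>1$ and uniformly distributed latent states, the model's values are guaranteed to become accurate as the losses vanish exactly when $p$ exceeds the latent dimension. The usual squared penalty therefore gives no such guarantee in any dimension above one. The representation remains good in every dimension, but its worst-case error at transition loss $\varepsilon$ is $\exp\big(-2\sqrt{p\log(1/\gamma)\log(1/\varepsilon)}\big)$, up to powers of $\log(1/\varepsilon)$. We also find the sharp rates for representing optimal values and for planning, and both are slower still.

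## 1 Introduction

A latent space model is useful when its one-step errors say something about long-term returns. Gelada et al. (2019) proved bounds of this kind for DeepMDPs. If the latent transition model has Lipschitz constant below $1/\gamma$, then value error, representation error and suboptimality are all at most linear in the training losses.

Their experiments do not enforce this constraint. They use the gradient penalty of Gulrajani et al. (2017), which in their DonutWorld experiments is centred at zero and averaged over the training states. An average permits large gradients on small sets. We ask how far the DeepMDP bounds can be extended to the quantity that is actually penalized.

Let the latent space have dimension $D$, let the gradient be bounded in $L^p$, and let there be $A$ actions. For losses of size $\varepsilon$, write
$$\ell=\log(1/\varepsilon),\qquad \beta=\log(1/\gamma).$$
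We prove that the worst-case errors are as follows.

| Quantity | $1<p\le D$ | $p>D$ |
|---|---|---|
| Suboptimality, global losses | constant | $\ell^{-\beta/\log(p/(p-D))}$ |
| Value difference, local losses | constant | $e^{-2\sqrt{p\beta\ell}}$ |
| Representation of on-policy values | $e^{-2\sqrt{p\beta\ell}}$ | $e^{-2\sqrt{p\beta\ell}}$ |
| Representation of optimal values, $\gamma\ge 1/A$ | $e^{-\beta\sqrt{2p\ell/\log A}}$ | $e^{-\beta\sqrt{2p\ell/\log A}}$ |

The first row is sharp up to constants, and the others up to powers of $\ell$. The lower bounds hold in favourable conditions. The environment and model are deterministic, rewards are predicted exactly, the data cover the latent space uniformly, and the $L^p$ norm of the gradient is below $1/\gamma$. In each example, a hard Lipschitz constraint of the same size would force an error of $O(\varepsilon)$.

Section 2 sets up the problem. Sections 3 and 4 treat global and local losses. Section 5 considers other penalties, and Section 6 discusses earlier work. All proofs are in Appendix A.

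## 2 Background

### 2.1 Latent Space Models

Let $\mathcal M=\langle\mathcal S,\mathcal A,R,P,\gamma\rangle$ be an MDP with a standard Borel state space, $A=|\mathcal A|<\infty$, rewards in $[0,1]$ and $0<\gamma<1$. The latent space is the Euclidean cube $Z=[0,1]^D$. A DeepMDP consists of a measurable encoder $\phi:\mathcal S\to Z$, a reward model $\bar R$ with values in $[0,1]$, and a transition kernel $\bar P$ on $Z$. Bars denote values computed in the model. A latent policy $\bar\pi$ acts in $\mathcal M$ through $\phi$.

With $W$ the Wasserstein-1 metric, the reward and transition errors at $(s,a)$ are
$$|R(s,a)-\bar R(\phi(s),a)|\qquad\text{and}\qquad W\big(\phi P(\cdot|s,a),\,\bar P(\cdot|\phi(s),a)\big).$$
Their suprema are the *global* losses $L_R^\infty,L_P^\infty$. Their means under a state-action distribution $\xi$ are the *local* losses $L_R^\xi,L_P^\xi$. We also write $\xi$ for its state marginal.

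To isolate the transition model, we take $\bar R(\cdot,a)$ to be 1-Lipschitz throughout.

### 2.2 Gradient Penalties

Let $d_{\bar P}(x,y)=\max_aW(\bar P(\cdot|x,a),\bar P(\cdot|y,a))$. We assume that $d_{\bar P}(x,y)/|x-y|$ is bounded, as it is for a neural network, but this bound never enters our estimates. Define
$$g(x)=\limsup_{y\to x}\frac{d_{\bar P}(x,y)}{|x-y|},\qquad G_p=\Big(\int_Z g^p\Big)^{1/p},\qquad 1<p<\infty .$$
For a deterministic model with maps $F_a$, we have $g=\max_a\|\nabla F_a\|_{\rm op}$ almost everywhere. Assumption 1 of Gelada et al. reads $\sup g<1/\gamma$. We replace it by $G_p\le K$.

A penalty evaluated on data is informative only if the data are spread out. If $\phi$ takes finitely many values, any model can be flattened near them without changing its losses. For the local results we therefore grant ideal coverage.

**Assumption U.** The distribution $\xi$ is stationary for $\bar\pi$ in $\mathcal M$, and $\phi(s)$ is uniform on $Z$ when $s\sim\xi$.

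Under this assumption $G_p^p$ is the penalty averaged over the training states. Our upper bounds also hold, with different constants, when $\phi(s)$ merely has a bounded density.

A policy is *Lipschitz* if $\|\bar\pi(\cdot|x)-\bar\pi(\cdot|y)\|_{TV}\le K_\pi|x-y|$. Positive constants $c,C$ depend only on $D,p,\gamma,K,K_\pi,A$. We always take $\varepsilon$ sufficiently small in terms of these parameters.

### 2.3 Pointwise Smoothness of Penalized Models

Two classical facts about Sobolev functions explain the threshold $p=D$. We state them in the form needed here.

**Lemma 1.** *Suppose $G_p\le K$. For a suitable $C_0=C_0(D,p)$, the lower semicontinuous function*
$$m(x)=C_0\sup_{\rho>0}\Big(\rho^{-D}\int_{Z\cap B(x,\rho)}g^p\Big)^{1/p}$$
*satisfies $\operatorname{vol}\{m>\Lambda\}\le C\Lambda^{-p}$ for all $\Lambda>0$. Moreover, for all $x,y\in Z$:*

1. *$d_{\bar P}(x,y)\le\frac12\max\{m(x),m(y)\}\,|x-y|$.*
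2. *If $p>D$, then $d_{\bar P}(x,y)\le m(x)|x-y|$ and $d_{\bar P}(x,y)\le C|x-y|^{1-D/p}$.*

**Lemma 2.** *Let $d\ge p$ be an integer and $\delta>0$. There is a Lipschitz $\chi:[0,\infty)\to[0,1]$ with $\chi(0)=1$, $\chi=0$ on $[\delta,\infty)$, and $\int_{\mathbb R^d}|\chi'(|z|)|^p\,dz\le\delta$.*

When $p>D$, a typical point is well behaved relative to every other point. When $p\le D$, it is well behaved only relative to other typical points, and a model rollout need not be typical.

## 3 Global Bounds

We begin with the cost of running an optimal policy $\bar\pi^*$ of the model in the real environment. For $p>D$, put $\kappa=\beta/\log\frac{p}{p-D}$. For $p\le D$, put $\kappa=0$.

**Theorem 1.** *Let $K>0$.*

*(a) If $p>D$, $G_p\le K$ and $L_P^\infty\le\varepsilon$, then for every state $s$,*
$$V^*(s)-V^{\bar\pi^*}(s)\le\frac{2L_R^\infty}{1-\gamma}+C\ell^{-\kappa}.$$

*(b) For every $p>1$, there are a deterministic two-action MDP on $Z$ and a deterministic DeepMDP with $\phi=\mathrm{id}$, $G_p\le K$, $L_R^\infty=0$ and $L_P^\infty\le\varepsilon$, such that*
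$$V^*(s)-V^{\bar\pi^*}(s)\ge c\,\ell^{-\kappa}$$
*on at least half of $Z$.*

Even above the threshold, guaranteeing suboptimality $\delta$ requires a loss of $\exp(-\Theta(\delta^{-1/\kappa}))$.

## 4 Local Bounds

Stationarity limits the time that real trajectories spend where the gradient is large. This gives a much better rate,
$$\omega(\varepsilon)=\exp\big(-2\sqrt{p\beta\ell}\big),$$
which nevertheless tends to zero more slowly than every power of $\varepsilon$.

### 4.1 Value Difference Bound

**Theorem 2.** *(a) Let $p>D$, and let $\bar\pi$ be a Lipschitz policy satisfying Assumption U. If $G_p\le K$ and $L_P^\xi\le\varepsilon$, then*
$$\mathbb E_\xi\big|V^{\bar\pi}(s)-\bar V^{\bar\pi}(\phi(s))\big|\le\frac{L_R^\xi}{1-\gamma}+C\ell^{3/2}\omega(\varepsilon).$$

*(b) Let $p\le D$ and $K>1$. There are a deterministic one-action MDP and a deterministic DeepMDP satisfying Assumption U, with $G_p\le K$, $L_R^\infty=0$ and $L_P^\xi\le\varepsilon$, such that*
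$$\mathbb E_\xi|V(s)-\bar V(\phi(s))|\ge c.$$
*For $p=2$ and $K=\gamma^{-2/3}$, one may take any*
$$c<\frac{\gamma^2}{2(1-\gamma)}\cdot\frac{D(D-1)}{(D+1)(D+2)}.$$

In part (b) the real state never moves, and the mean true value is $1/(2(1-\gamma))$. For large $D$ and $\gamma$ near one, the model misses almost all of this value, although its loss is arbitrarily small and $G_2<1/\gamma$. The failure begins at $D=2$, the latent dimension of DonutWorld.

### 4.2 Representation Quality Bound

A good representation allows *some* function of $\phi(s)$ to predict the value. Such a function exists in every dimension, and it can be computed from the model by keeping rollouts away from points where $m$ is large.

For $t\ge0$, set $\Lambda_t=\varepsilon^{-1/(t+p)}$. Let $\Pi_t$ be a measurable nearest-point map onto the closed set $\{m\le\Lambda_t\}$, or the identity if this set is empty. From $y_0=z$, sample
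$$a_i\sim\bar\pi(\cdot|y_i),\qquad y_{i+1}\sim\bar P(\cdot|\Pi_ty_i,a_i),$$
and put $\hat r_t(z)=\mathbb E\,\bar R(y_t,a_t)$. The *projected value* is $\hat V=\sum_t\gamma^t\hat r_t$.

**Theorem 3.** *Let $p>1$ and $D\ge1$.*

*(a) Let $\bar\pi$ be a Lipschitz policy satisfying Assumption U. If $G_p\le K$ and $L_P^\xi\le\varepsilon$, then*
$$\mathbb E_\xi\big|V^{\bar\pi}(s)-\hat V(\phi(s))\big|\le\frac{L_R^\xi}{1-\gamma}+C\ell^{3/2}\omega(\varepsilon).$$

*(b) Let $K>1$. There are a deterministic one-action MDP and a deterministic DeepMDP satisfying Assumption U, with $G_p\le K$, $L_R^\infty=0$ and $L_P^\infty\le\varepsilon$, such that every measurable $h:Z\to\mathbb R$ has*
$$\mathbb E_\xi|V(s)-h(\phi(s))|\ge\ell^{-C}\omega(\varepsilon).$$

Thus no predictor improves on projected rollouts by more than a power of $\ell$ in the worst case. Taking $h=\bar V$ shows that Theorem 2(a) is sharp in the same sense.

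The rate comes from a trade-off. The penalty permits expansion by a factor $\Lambda$ on a set of volume $\Lambda^{-p}$. An error $\varepsilon$ needs $\ell/\log\Lambda$ steps there to become large, so it costs about $\Lambda^{-p}\gamma^{\ell/\log\Lambda}$. The maximum over $\Lambda$ is $\omega(\varepsilon)$.

### 4.3 Representation Quality for Optimal Values

For control, a representation trained on exploratory data should predict $V^*$. Define
$$\omega^*(\varepsilon)=\exp\Big(-\beta\sqrt{2p\ell/\log A}\Big).$$

**Theorem 4.** *Let $p>1$, $D\ge1$, $A\ge2$ and $\gamma\ge1/A$. Let $\bar\pi$ be the uniformly random policy.*

*(a) Under Assumption U, if $G_p\le K$ and $L_R^\xi,L_P^\xi\le\varepsilon$, then*
$$\inf_h\mathbb E_\xi|V^*(s)-h(\phi(s))|\le C\ell\,\omega^*(\varepsilon).$$

*(b) Let $K>1$. There are a deterministic MDP with $A$ actions and a deterministic DeepMDP satisfying Assumption U, with $G_p\le K$, $L_R^\infty=0$ and $L_P^\infty\le\varepsilon$, for which this infimum is at least $\ell^{-C}\omega^*(\varepsilon)$.*

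In $i$ steps, a controller can reach a set of volume $A^{-i}$, where the penalty permits slope $A^{i/p}$. Over $t$ steps, errors can therefore grow by a factor of about $A^{t^2/(2p)}$.

As the target error $\delta$ tends to zero, the required precision satisfies
$$\ell\sim\frac{\log^2(1/\delta)}{4p\beta}\quad\text{for }V^{\bar\pi},\qquad\qquad \ell\sim\frac{\log A\,\log^2(1/\delta)}{2p\beta^2}\quad\text{for }V^* .$$
The leading coefficient is linear in the horizon $1/\beta$ for evaluation and quadratic for control.

## 5 Beyond Power Penalties

A penalty that grows faster than every power might be expected to recover a polynomial bound. No finite penalty on the slope does so.

**Proposition 1.** *Let $\Psi:[0,\infty)\to[0,\infty)$ be nondecreasing, let $B>\Psi(1)$, and let $\alpha>0$. There is no constant $M$ such that*
$$\inf_h\mathbb E_\xi|V(s)-h(\phi(s))|\le M\,(L_P^\infty)^\alpha$$
*for all deterministic one-action MDPs and DeepMDPs satisfying Assumption U, $L_R^\infty=0$ and $\int_Z\Psi(g)\le B$.*

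## 6 Related Work in Model Smoothness

Asadi et al. (2018), Gelada et al. (2019) and Timor et al. (2026) bound return errors through uniform Lipschitz constants. When the constant exceeds $1/\gamma$, value functions remain Hölder continuous (Maran et al., 2023; Harder and Peitz, 2024). These results do not apply when only an average gradient is bounded. Sonigra and Kumar (2026) motivate and test a squared Jacobian penalty in a latent world model. You et al. (2026) show that average prediction error fails to control planning off the data manifold. Our examples have full coverage, and all but Theorem 2(b) have uniformly small prediction error.

The closest mathematics concerns flows of Sobolev vector fields. Lemma 1 adapts Morrey's inequality and the maximal-function inequality discussed by Hajłasz (1996). Applying such inequalities along measure-preserving trajectories is the method of Crippa and De Lellis (2008), who obtain logarithmic stability in continuous time. Discarding the set where a maximal function is large goes back to Lipschitz truncation (Acerbi and Fusco, 1984).

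The threshold in Theorem 2 also has a counterpart for flows. Almost every trajectory of a divergence-free $W^{1,p}$ field is unique when $p>D$ (Caravenna and Crippa, 2021), and this can fail when $p<D$ (Brué et al., 2021). Our lower bounds use the standard device of folding an interval inside a small window (see Bobok and Troubetzkoy, 2020). To our knowledge, the discounted rates and the examples attaining them are new.

## 7 Conclusions

A gradient penalty separates the two guarantees of a DeepMDP. With well-spread latent states, representation quality survives in every dimension, at a rate slower than any power of the loss. Model quality requires an exponent above the latent dimension, or a change to the rollout procedure.

These are worst-case results for fixed dimension and discount, and they do not say which models gradient descent finds. We have not determined the powers of $\ell$ in the local bounds, and we make no claim that the projections $\Pi_t$ are efficient to compute.

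## Appendix A: Proofs

We use two standard facts.

- **The maximal inequality** (Stein, 1970, Chapter I). For $f\in L^1(\mathbb R^D)$, the set where $\sup_\rho\rho^{-D}\int_{B(x,\rho)}|f|>u$ has volume at most $C_D\|f\|_1/u$.
- **Measurable couplings** (Villani, 2009, Corollary 5.22). Optimal couplings on $Z$ can be chosen measurably in their marginals. By disintegration, a coupling of embedded states lifts to a coupling of the states themselves.

### A.1 Pointwise Smoothness

**Proof of Lemma 1.** Extend $g$ by zero outside $Z$. The function $m$ is a supremum of continuous functions, and its tail bound is the maximal inequality for $g^p$.

Along a segment starting at $u$, the function $d_{\bar P}(u,\cdot)$ is Lipschitz with slope at most $g$. Hence $d_{\bar P}(u,v)\le\int_{[u,v]}g$.

Put $\rho=|x-y|$. Average the inequality $d_{\bar P}(x,y)\le d_{\bar P}(x,v)+d_{\bar P}(y,v)$ over $v\in Z\cap B(x,\rho)$, a set of volume at least $c\rho^D$. Polar coordinates about $x$ and about $y$ give
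$$d_{\bar P}(x,y)\le C\big(H(x)+H(y)\big),\qquad H(u)=\int_{B(u,2\rho)}\frac{g(v)}{|v-u|^{D-1}}\,dv .$$
Splitting into dyadic annuli and applying Hölder's inequality on each gives $H(u)\le C\rho\,m(u)/C_0$. This proves part 1 for large $C_0$.

If $p>D$, then $|v|^{1-D}$ is locally in $L^{p/(p-1)}$. For both $u=x$ and $u=y$, Hölder's inequality gives
$$H(u)\le C\rho^{1-D/p}\|g\|_{L^p(B(x,3\rho))}.$$
The last norm is at most $K$, and also at most $(3\rho)^{D/p}m(x)/C_0$. This proves part 2. ∎

**Proof of Lemma 2.** Let $\chi(r)$ be $\log(\delta/r)/L$, clipped to $[0,1]$. Then $\int_{\mathbb R^d}|\chi'(|z|)|^d\,dz=C_dL^{1-d}$. Since $d\ge p>1$, this tends to zero as $L\to\infty$. Hölder's inequality on $B(0,\delta)$ handles the exponent $p$. ∎

### A.2 Suboptimality

For $p>D$, write $\theta=1-D/p$, so that $\kappa=\beta/\log(1/\theta)$.

**Proof of Theorem 1(a).** By Lemma 1, there is a constant $b\ge1$ with $d_{\bar P}(x,y)\le b(|x-y|/b)^\theta$. The function
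$$\Omega(u)=b\sum_{t\ge0}\gamma^t(u/b)^{\theta^t}$$
is increasing and concave, and satisfies $\Omega(u)=u+\gamma\,\Omega(b(u/b)^\theta)$.

If $f$ has modulus of continuity $\Omega$, Jensen's inequality gives $|\int f\,d\mu-\int f\,d\mu'|\le\Omega(W(\mu,\mu'))$. Value iteration in the model therefore preserves this modulus, so $\bar V^*$ has it. Consequently
$$\big|\bar Q^*(\phi(s),a)-R(s,a)-\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}\bar V^*(\phi(s'))\big|\le\Delta:=L_R^\infty+\gamma\Omega(\varepsilon).$$
Thus $\bar V^*\circ\phi$ has Bellman residual at most $\Delta$ in $\mathcal M$, both for optimal control and for the evaluation of $\bar\pi^*$. It is within $\Delta/(1-\gamma)$ of both $V^*$ and $V^{\bar\pi^*}$.

Finally, let $t_0=\lfloor\log\ell/\log(1/\theta)\rfloor$. Since $\ell\theta^{t_0}\ge1$,
$$\Omega(\varepsilon)\le b\sum_{t\ge0}\gamma^te^{-\ell\theta^t}\le b\gamma^{t_0}\sum_{j\in\mathbb Z}\gamma^je^{-\theta^j}\le C\ell^{-\kappa}.\qquad∎$$

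**Proof of Theorem 1(b).** Fix a small $\rho_0\le1/4$. We first find a Lipschitz $\psi:[0,\infty)\to[0,\rho_0]$, a number $\sigma\le\min\{\varepsilon,\rho_0\}$ and an integer $k$ such that
$$\psi(0)=0,\qquad \psi=\rho_0\text{ on }[\rho_0,\infty),\qquad \psi^k(\sigma)=\rho_0,\qquad \gamma^k\ge c\ell^{-\kappa},$$
and $\int_Z|\psi'(|z|)|^p\,dz\le C\rho_0^D$, with $C$ independent of $\rho_0$. Here $\psi^k$ is the $k$-th iterate.

If $p\le D$, take $k=1$, $\sigma=\min\{\varepsilon,\rho_0^D\}$ and $\psi=\rho_0(1-\chi)$, using Lemma 2 with $d=D$ and $\delta=\sigma$.

If $p>D$, take
$$\rho_j=\rho_0\,2^{-j}e^{1-\theta^{-j}},\qquad k=\Big\lceil\frac{\log(1+\ell)}{\log(1/\theta)}\Big\rceil,\qquad\sigma=\rho_k.$$
Let $\psi$ vanish on $[0,\rho_{k+1}]$, equal $\rho_0$ on $[\rho_1,\infty)$, and interpolate the values $\psi(\rho_j)=\rho_{j-1}$, $1\le j\le k$, linearly. Its slope on $[\rho_{j+1},\rho_j]$ is at most $2\rho_{j-1}/\rho_j$. This shell contributes at most
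$$C(\rho_{j-1}/\rho_j^\theta)^p=C\,2^p(e\rho_02^{-j})^D$$
to the integral, and summing over $j$ gives the required bound.

Let $\lambda(r)$ be $4r-1$, clipped to $[0,1]$. For $a\in\{0,1\}$, define
$$F_a(z)=\big[(1-\lambda(|z|))\,\psi(|z|)+\lambda(|z|)\,a\sigma\big]e_1 .$$
Action $a$ applies $F_a$ in the model and $F_{1-a}$ in the environment. Both rewards are $z_1$. Then $L_P^\infty\le\sigma$, and $G_p^p\le C\rho_0^D+(4\rho_0)^p\le K^p$ for a small constant $\rho_0$.

In both systems the origin has value zero, while $\sigma e_1$ has value at least $\gamma^k\rho_0/(1-\gamma)$. At every state with $|z|\ge1/2$, the model therefore strictly prefers action 1. In the environment this action leads to the origin, whereas action 0 leads to $\sigma e_1$. The suboptimality is at least $\gamma^{k+1}\rho_0/(1-\gamma)$. ∎

### A.3 Local Upper Bounds

**Proof of Theorems 2(a) and 3(a).** Fix $t$ and write $\Lambda=\Lambda_t\ge1$. Let $\Pi$ be the identity for Theorem 2 and $\Pi_t$ for Theorem 3. In both cases,
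$$m(x)\le\Lambda\quad\Longrightarrow\quad d_{\bar P}(x,\Pi y)\le\Lambda|x-y|\ \text{ for all }y.\tag{1}$$
For the identity, this is Lemma 1(2). For the projection, it follows from Lemma 1(1), since $m(\Pi y)\le\Lambda$ and $|x-\Pi y|\le2|x-y|$.

Draw $s_0\sim\xi$. Couple the real trajectory $(s_i,a_i)$ with the rollout $(y_i,a_i')$ from $y_0=\phi(s_0)$, and write $x_i=\phi(s_i)$. At each step, couple the actions maximally. When they agree, couple $x_{i+1}$ and $y_{i+1}$ optimally. Otherwise move independently. Each $(s_i,a_i)$ has law $\xi$, so each $x_i$ is uniform.

Let $E_i$ be the event that $a_j=a_j'$ and $m(x_j)\le\Lambda$ for all $j<i$. Put $u_i=\mathbb E[|x_i-y_i|\,1_{E_i}]$. By (1) and the triangle inequality for $W$,
$$u_0=0,\qquad u_{i+1}\le\Lambda u_i+\varepsilon .$$
Hence $u_i\le t\Lambda^t\varepsilon=t\Lambda^{-p}$ for $i\le t$. We also have $\Pr(E_i\setminus E_{i+1})\le K_\pi u_i+C\Lambda^{-p}$. It follows that
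$$\mathbb E|R(s_t,a_t)-\bar R(y_t,a_t')|\le L_R^\xi+u_t+\Pr(E_{t+1}^c)\le L_R^\xi+C(t+1)^2\varepsilon^{p/(t+p)}.$$

Multiply by $\gamma^t$ and sum over $t$. The arithmetic-geometric mean inequality gives
$$\gamma^t\varepsilon^{p/(t+p)}=\gamma^{-p}e^{-\beta(t+p)-p\ell/(t+p)}\le\gamma^{-p}\omega(\varepsilon).$$
The terms with $t\le4\sqrt{p\ell/\beta}$ thus contribute at most $C\ell^{3/2}\omega(\varepsilon)$. For larger $t$ we have $\gamma^t\le\gamma^{t/2}\omega(\varepsilon)$, so those terms contribute at most $C\omega(\varepsilon)$. ∎

### A.4 Failure of Rollouts

**Proof of Theorem 2(b).** Take $\mathcal S=Z$, with identity dynamics, identity encoder, uniform $\xi$ and $R=\bar R=z_1$. Then $V(z)=z_1/(1-\gamma)$. Fix $1<\Lambda<K$ and $d=\lceil p\rceil\le D$.

Divide $[0,1]$ into $n$ equal cells. Let $q$ dilate each cell by $\Lambda$ about its midpoint and clip the result to that cell. This map is $\Lambda$-Lipschitz and fixes the grid points $j/n$. Let $Q$ apply $q$ to every coordinate.

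Let $\Gamma$ be the set of points with at least $d$ coordinates on the grid. It is a union of $M=\binom Dd(n+1)^d$ affine subspaces of codimension $d$. With $\chi$ from Lemma 2, let the model $F$ agree with $Q$ except that
$$F(z)_1=\max\{0,\ q(z_1)-\chi(\operatorname{dist}(z,\Gamma))\}.$$
Then
$$G_p\le\Lambda+(M\delta)^{1/p},\qquad L_P^\xi\le\sqrt D/n+\operatorname{vol}\{z\in Z:\operatorname{dist}(z,\Gamma)<\delta\}.$$

Let $\zeta_i$ be $2n$ times the distance from $z_i$ to the midpoint of its cell. These variables are independent and uniform on $[0,1]$. Let $\zeta$ be the $d$-th largest. The $Q$-orbit of $z$ first meets $\Gamma$ at time
$$\tau=\lceil\log(1/\zeta)/\log\Lambda\rceil .$$

For almost every $z$ and all sufficiently small $\delta$, the finitely many earlier points of this orbit are farther than $\delta$ from $\Gamma$. The $F$-orbit then follows it through time $\tau$, and has first coordinate zero at all later times. Therefore
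$$(1-\gamma)\big(V(z)-\bar V(z)\big)\ge z_1\gamma^{\tau+1}-1/n .$$
The reflection $z_1\mapsto1-z_1$ preserves $\tau$, so $\mathbb E[z_1\gamma^{\tau+1}]=\frac12\mathbb E\gamma^{\tau+1}$. By Fatou's lemma,
$$\liminf_{\delta\to0}\ (1-\gamma)\,\mathbb E|V-\bar V|\ge\tfrac12\gamma^2\,\mathbb E\,\zeta^{\beta/\log\Lambda}-1/n .$$
Choose $n$ large and then $\delta$ small.

For $p=2$, take $\Lambda=\gamma^{-1/2}$. Then $\zeta$ has the $\mathrm{Beta}(D-1,2)$ distribution, and $\mathbb E\zeta^2=D(D-1)/((D+1)(D+2))$. ∎

### A.5 Representation Lower Bound

Identify the first latent coordinate with $I=[-\frac12,\frac12]$, and use the reward $r(x)=\max\{x,0\}$. In the remaining examples the model has the true dynamics, and the encoder introduces a small error.

**Lemma 3.** *Let $T_a:I\to I$ be Lipschitz maps such that a uniformly random action preserves Lebesgue measure. Let $V^*$ be their optimal value function for the reward $r$. Take finitely many intervals in $[-\frac12,0]$ with disjoint interiors, called cells. Suppose each cell has length at most $\delta$ and every $T_a$ is $L$-Lipschitz on it.*

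*Then there are a deterministic MDP and a deterministic DeepMDP satisfying Assumption U for the uniform policy, with $L_R^\infty=0$, $L_P^\infty\le(1+L)\delta$ and $g\le\max\{1,\max_a|T_a'|\}$ almost everywhere, such that*
$$\inf_h\mathbb E_\xi|V^*(s)-h(\phi(s))|\ge\sum_{\text{cells }E}\ \inf_{v\in\mathbb R}\int_E|V^*(x)-v|\,dx .$$

**Proof.** The states are pairs $(x,u)\in I\times[0,1)$, with $\xi$ uniform. Action $a$ leads to $(T_ax,u)$, and the reward is $r(x)$. Make the cells half-open. If $x$ lies in a cell, let $\phi(x,u)$ be its cyclic shift within that cell by $u$ times the cell's length. Otherwise let $\phi(x,u)=x$. The model uses $T_a$ and $r$.

Given the cell containing $x$, the embedding is uniform on that cell and independent of $x$. This gives Assumption U and the final inequality. Rewards vanish on the cells, so $L_R^\infty=0$. Comparing both $\phi(T_ax,u)$ and $T_a\phi(x,u)$ with $T_ax$ bounds the transition loss. For $D>1$, append independent uniform coordinates that all maps leave unchanged. ∎

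To *fold an interval with $N$ laps*, for odd $N$, divide it into $N$ equal parts. Map each part affinely onto the whole interval, alternately increasing and decreasing, starting with an increasing part. A fold is continuous, fixes the endpoints, preserves Lebesgue measure and has slope $\pm N$.

**Construction.** We combine a trap, in which errors grow, with a fast exit towards the reward. Choose an odd $n\ge3$, an odd multiple $N$ of $n$, an integer $t\ge1$, and lengths $l_1,\dots,l_k$ with $k\ge2$ and $l_{i+1}\ge2l_i$. Put
$$\nu=2l_1,\qquad b_0=l_1,\qquad b_i=b_{i-1}+l_i,\qquad B_i=(b_{i-1},b_i].$$
Then $b_1=\nu$ and $b_k\le2l_k$. Assume $n\nu\le\frac12$ and $l_k\le\frac14$.

*The exit.* Let $\iota_1:[0,b_k]\to[0,b_{k-1}]$ interpolate $\iota_1(0)=0$ and $\iota_1(b_i)=b_{i-1}$, $1\le i\le k$, linearly. Its slopes lie in $(0,\frac12]$. Set
$$\iota_2(y)=\frac{b_{k-1}+b_k}2-\frac{y-\iota_1(y)}2,\qquad \iota_3(y)=\frac{b_{k-1}+b_k}2+\frac{y-\iota_1(y)}2 .$$
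Define $U(\iota_j(y))=y$ for $j=1,2,3$, and let $U$ be the identity outside $[0,b_k]$. The map $U$ is continuous. It preserves Lebesgue measure because $\sum_j|\iota_j'|=1$. For $i<k$ it maps $B_i$ affinely onto $B_{i+1}$. Everywhere else, $1\le|U'|\le4$.

*The trap.* Let $Y$ fold $J=[-(n-1)\nu,\nu]$ with $N$ laps and fix all other points. Put $T=Y\circ U$, which preserves Lebesgue measure.

On $B_i$ with $i<k$, the image of $U$ misses $J$, so $T=U$ there. On $U^{-1}(J)$, which has measure $n\nu$, we have $|T'|\le4N$. Also $|T'|\ge1$ almost everywhere. Hence the model of Lemma 3 satisfies
$$G_p^p\le1+n\nu(4N)^p+2\cdot4^p\,l_k+\sum_{i<k}l_i\,(l_{i+1}/l_i)^p.\tag{2}$$

*Variation of the value.* Let $\bar v$ be the mean of $V$ on $J$. The interval $B_1$ is a fraction $1/(2n)$ of $J$, and $T^{k-1}$ maps it affinely onto $B_k$. Thus $\bar v\ge\gamma^kl_k/(4n)$.

The interval $J_-=[-(n-1)\nu,0]$ is a union of laps on which $T=Y$ and $r=0$. The mean of $V$ on $J_-$ is therefore $\gamma\bar v$. For every real $v$,
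$$\frac1{|J|}\int_J|V-v|\ge\max\big\{|\bar v-v|,\ \tfrac23|\gamma\bar v-v|\big\}\ge\tfrac13(1-\gamma)\bar v .$$

*The cells.* Up to finitely many points, the set $\{x:T^jx\in J_-\text{ for }0\le j<t\}$ is a union of intervals of length $n\nu N^{-t}$. Their total length is $n\nu(1-1/n)^t$. Each is mapped affinely onto $J$ by $T^t$, and on each we have $V=\gamma^t\,V\circ T^t$. Applying Lemma 3 to these cells, with $L=N$, gives
$$L_P^\infty\le N^{1-t},\qquad\inf_h\mathbb E_\xi|V-h\circ\phi|\ge\frac{1-\gamma}{12}\,\nu\,l_k\,\gamma^{t+k}\,(1-1/n)^t.\tag{3}$$

**Proof of Theorem 3(b).** Fix a small $\eta\le16^{-p}$. Let $n$ be the least odd integer with $n\ge1+\sqrt{p\ell/\beta}$, and put $t=n$. Let $N$ be the least odd multiple of $n$ with $N\ge e^{\ell/(n-1)}$. Then $L_P^\infty\le\varepsilon$ by (3). Set
$$\nu=\frac{\eta}{n(4N)^p},\qquad l_1=\nu/2,\qquad l_{i+1}=l_i^{\,1-1/(2p)},$$
and stop at the first $k$ with $l_k\ge\eta$.

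The lengths at least double, and $l_k\le\sqrt\eta$. The sum in (2) equals $\sum_{i<k}\sqrt{l_i}\le4\sqrt\eta$. Hence
$$G_p^p\le1+\eta+(2\cdot4^p+4)\sqrt\eta,$$
which is at most $K^p$ for a small constant $\eta$.

Since $N\le3ne^{\ell/(n-1)}$ and $n\le3+\sqrt{p\ell/\beta}$,
$$\nu\ge c\,n^{-1-p}e^{-\sqrt{p\beta\ell}},\qquad\gamma^n\ge\gamma^3e^{-\sqrt{p\beta\ell}}.$$
The numbers $\log(1/l_i)$ start below $C\ell$ and decrease geometrically, so $k\le C\log\ell$. Finally, $(1-1/n)^n\ge1/4$. Substituting into (3) gives the lower bound $\ell^{-C}\omega(\varepsilon)$. ∎

**Proof of Proposition 1.** Take $n=3$, $k=2$ and $l_2=2l_1$. Fix an odd multiple $N$ of 3 with $N^\alpha>3/(2\gamma)$. The map $T$ is the identity outside $[-2\nu,2\nu]$ and has slope at most $4N$ inside. Thus $\int\Psi(g)\le\Psi(1)+4\nu\Psi(4N)\le B$ for a small fixed $\nu$. By (3), the error is at least a fixed multiple of $(2\gamma/3)^t$, while $(L_P^\infty)^\alpha\le N^{\alpha(1-t)}$. Let $t\to\infty$. ∎

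### A.6 Optimal Values

Put $t_*=\sqrt{2p\ell/\log A}$. Then $\varepsilon=A^{-t_*^2/(2p)}$ and $\omega^*(\varepsilon)=\gamma^{t_*}$.

**Proof of Theorem 4(a).** Draw $z$ uniformly, and draw $s_0,s_0'$ independently from $\xi$ conditioned on $\phi=z$. Take $h(z)=\mathbb E[V^*(s_0)\mid z]$. By Jensen's inequality and symmetry, its error is at most $2\,\mathbb E(V^*(s_0)-V^*(s_0'))_+$.

Run an optimal policy from $s_0$ and copy its actions from $s_0'$. At each step, couple the transitions so that the embeddings $x_{i+1},x_{i+1}'$ are optimally coupled. Given $(s_0,s_0')$, the expected return of the second trajectory is at most $V^*(s_0')$. It therefore suffices to bound
$$\sum_t\gamma^t\,\mathbb E|R(s_t,a_t)-R(s_t',a_t)|.\tag{4}$$

Since $\xi$ is stationary for the uniform policy, induction shows that under any action rule the law of the state at time $i$ is at most $A^i\xi$. The law of the state-action pair is at most $A^{i+1}\xi$. This applies to both trajectories.

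Let $\tau=\lfloor t_*-2p\rfloor$, so that $\varepsilon\le A^{-\tau^2/(2p)-2\tau-1}$. Fix $t\le\tau$ and use the thresholds $\Theta_i=A^{(i+\tau-t)/p}\ge1$ for $0\le i<t$. Their product is at most $A^{\tau^2/(2p)}$.

Let $E_i$ be the event that $m(x_j),m(x_j')\le\Theta_j$ for all $j<i$, and put $u_i=\mathbb E[|x_i-x_i'|\,1_{E_i}]$. Lemma 1 gives
$$\Pr(E_t^c)\le C\sum_{i<t}A^i\Theta_i^{-p}=CtA^{t-\tau},\qquad u_{i+1}\le\Theta_iu_i+2A^{i+1}\varepsilon .$$
As $u_0=0$, we obtain $u_t\le2tA^{-\tau}$. Hence
$$\mathbb E|R(s_t,a_t)-R(s_t',a_t)|\le2A^{t+1}\varepsilon+u_t+\Pr(E_t^c)\le C(t+1)A^{t-\tau}.$$
Because $\gamma\ge1/A$, we have $\gamma^tA^{t-\tau}\le\gamma^\tau$. The terms of (4) with $t>\tau$ sum to at most $\gamma^\tau/(1-\gamma)$. Thus (4) is at most $C\tau^2\gamma^\tau\le C\ell\,\omega^*(\varepsilon)$. ∎

**Proof of Theorem 4(b).** Fix a small constant $\eta>0$, and set
$$t=\lceil t_*\rceil+1,\quad\mu=A-1/t,\quad w=t^{-p-1},\quad c_i=-w\mu^{-i},\quad S_i=[c_{i-1},c_i],\quad\nu=-c_{t-1}.$$
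Since $\varepsilon$ is small, $t$ is large. In particular $\mu\ge3/2$ and $\nu<\eta$.

*The actions.* Define an increasing homeomorphism $\iota$ of $I$ as follows:

- $\iota(y)=y$ outside $[-2Aw,\eta]$;
- $\iota(y)=\mu y$ on $[-w,0]$;
- $\iota(y)=\eta(y/\eta)^{1+1/(2p)}$ on $[\nu,\eta]$;
- $\iota$ is affine on $[-2Aw,-w]$ and on $[0,\nu]$.

Then $\iota\le\mathrm{id}$, $\iota'\le\mu<A$, and $\iota$ is convex on $[0,\eta]$. Let $U_0=\iota^{-1}$. For every other action $a$, let $U_a$ be the inverse of $(A\,\mathrm{id}-\iota)/(A-1)$. Thus $U_a\le\mathrm{id}\le U_0$. The $A$ inverse maps average to the identity, so a uniformly random action preserves Lebesgue measure.

For $1\le i<t$, let $N_i$ be the least odd integer with $N_i\ge A^{i/p}$. Let $Y$ fold each such $S_i$ with $N_i$ laps, fold $J=[-\nu,\nu]$ with 7 laps, and fix all other points. Put $T_a=Y\circ U_a$. A uniformly random action still preserves Lebesgue measure.

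*The penalty.* Outside $[-2Aw,\eta]$, every $T_a$ is the identity. Since $(A/\mu)^t\le2$, we have $|S_i|N_i^p\le Cw$ for $1\le i<t$. Each $U_a$ preserves $[-2Aw,0]$ and has slope at most $At$ there. Changing variables gives
$$\int_{-2Aw}^0|T_a'|^p\le(At)^{p-1}\int_{-2Aw}^0|Y'|^p\le Ct^pw=C/t .$$
On $[0,\eta]$ we have $|Y'|\le7$. There $\iota'\le3/2$, so $U_a'\le2$ for $a\ne0$. Also $\iota'(y)\ge(y/\eta)^{1/(2p)}$, so
$$\int_0^\eta(U_0')^p=\int_0^\eta(\iota')^{1-p}\le2\eta .$$
Hence $G_p^p\le1+C\eta+C/t$, with $C$ independent of $\eta$. This is at most $K^p$ for small $\eta$ and large $t$.

*The cells.* The map $U_0$ sends $S_i$ affinely onto $S_{i+1}$ for $i\ge0$. The first lap of $J$ lies in $S_t$ and occupies at least $2/7$ of it. It follows that $S_0$ contains $\prod_iN_i$ equal cells, of total length at least $w/7$, each mapped affinely onto $J$ by $T_0^t$.

Every $T_a$ is $3At$-Lipschitz on $S_0$. For large $t$, Lemma 3 therefore gives
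$$L_P^\infty\le\frac{(1+3At)Aw}{\prod_iN_i}\le A^{-t(t-1)/(2p)}\le\varepsilon .$$

*Values near the exit.* On $[0,\eta]$, put $f(y)=\sum_j\gamma^jU_0^j(y)$. This function is increasing and concave, with $f(0)=0$. We have
$$U_0^j(\nu)=\eta\,(\nu/\eta)^{(2p/(2p+1))^j}$$
and $\log(\eta/\nu)\le Ct$. This orbit exceeds $\eta/e$ within $C\log t$ steps, so $f(\nu)\ge t^{-C}$.

For $y_0\ge\nu$, the map $Y$ preserves $\{y\le y_0\}$. Starting from any $y\le\nu$, every trajectory is therefore at most $U_0^j(\nu)$ at time $j$. Hence $V^*(y)\le f(\nu)$. If $y\le0$, the current reward is zero and every successor is at most $\nu$, so
$$V^*(y)\le\gamma f(\nu)\qquad(y\le0).\tag{5}$$

Put $\lambda=(1+\gamma)/2$. For large $t$ we have $\iota(\nu)\le\nu/2$. From $y\in[\lambda\nu,\nu]$, action 0 thus leads to a point at least $\nu$, where $Y$ is the identity, and repeating this action follows $U_0$. By concavity,
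$$V^*(y)\ge f(y)\ge\lambda f(\nu)\qquad(\lambda\nu\le y\le\nu).\tag{6}$$

*Values on a cell.* Let $x$ be uniform on a cell, so that $y=T_0^tx$ is uniform on $J$. With probability $(1-\gamma)/4$ we have $y\ge\lambda\nu$. In that case (6) gives $V^*(x)\ge\gamma^t\lambda f(\nu)$.

With probability $1/2$ we have $y\le0$. In that case every action sequence keeps the state nonpositive through time $t$. For the all-zero sequence this is immediate. For the others, note that $Y$ preserves $\{x'\le c_i\}$ for $0\le i<t$, that $U_0$ raises the bound $c_i$ to $c_{i+1}$, and that no other action raises it. A sequence with at most $t-1$ zeros therefore stays at or below $c_{t-1}<0$. By (5), $V^*(x)\le\gamma^{t+1}f(\nu)$.

The two value bounds differ by $\frac12(1-\gamma)\gamma^tf(\nu)$. So for every real $v$, the mean of $|V^*-v|$ on the cell is at least $\frac18(1-\gamma)^2\gamma^tf(\nu)$. Summing over the cells in Lemma 3,
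$$\inf_h\mathbb E_\xi|V^*-h\circ\phi|\ge c\,w\,t^{-C}\gamma^t\ge\ell^{-C}\omega^*(\varepsilon).\qquad∎$$
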